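# How far can an encroaching supplier move the market?: Limits over all patterns of customer loyalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encroaching supplier commits to linear wholesale prices and to the retail price of its in-house product, and $n$ out-house manufacturers respond. We fix a regular market of unit-demand customers and leave their valuations for the in-house product unrestricted. The followers play the pure equilibrium that the supplier prefers.

For every $n$, we characterize, apart from boundary cases, the outcomes in which all manufacturers operate and the in-house unit sells nothing. There are only three restrictions: the manufacturers break even, none wants to cut its price, and the supplier does at least as well as by shutting the unit. With one manufacturer and small operating costs, a suitable idle unit can therefore push the retail price below that of a fully integrated chain, or above the price without encroachment. Some of these outcomes require an in-house price far below cost.

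For one manufacturer we prove two further results. A logarithmic inequality characterizes, apart from boundary cases, the outcomes with positive wholesale profit when the in-house unit may sell. If the in-house price covers unit cost, the supplier's gross profit $G$ satisfies $(G-W)^3\le\frac32G^2A$, where $W$ is its profit without encroachment and $A$ is the surplus the in-house product could create alone. The constant $3/2$ is best possible.

## 1. Introduction

A supplier that opens its own production unit becomes a rival of the firms it supplies. The main questions about such encroachment are who gains, what happens to retail prices, and how much the new unit is worth. They are usually answered within a particular demand system.

Wadhwa and Kavitha (2025, 2026) study a Stackelberg game with loyal customers and operating costs, in which the supplier quotes both its wholesale price and its in-house retail price. Under linear demand they find two unexpected effects. The supplier may pay to run an in-house unit that has no sales, and a larger market potential may drive the out-house manufacturer to break-even. They leave the incremental value of encroachment as a topic for further study.

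Their findings depend on how loyalty is distributed among customers, which is hard to observe before the in-house product exists. What can be observed is the demand for the existing products. This leads to the following question:

> *Given only the market before encroachment, which outcomes can encroachment produce, and how much can it be worth to the supplier?*

We keep the timing and the cost structure of their game. We replace its demand system by an arbitrary population of utility-maximizing customers who buy at most one unit. Only the market before encroachment has to be regular (assumptions A.1–A.3 below). The followers play the pure equilibrium preferred by the supplier. We obtain three results.

i) **All outcomes of an idle in-house unit.** For any number of out-house manufacturers, we give three necessary conditions for an outcome in which all of them operate and the in-house unit sells nothing. Apart from boundary cases, every outcome satisfying them is the *unique* Stackelberg equilibrium for some in-house product (Theorem 1). One product with one price can thus hold $n$ competitors at prescribed prices and margins, and make it optimal for the supplier to keep them there.

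ii) **All outcomes of an arbitrary in-house unit.** For one out-house manufacturer and positive wholesale profit, a logarithmic inequality determines which wholesale prices, retail prices and sales can occur, again apart from boundary cases (Theorem 2). It gives the exact limit on how much the manufacturer can gain from being encroached upon.

iii) **A cube-root law for the value of encroachment.** For one out-house manufacturer and an in-house price at or above unit cost, we bound the supplier's gain in terms of the stand-alone surplus $A$ of its product (Theorem 3). Suppose that demand is smooth and that the manufacturer initially earns a positive net profit. Then the largest possible gain is asymptotic to $(3W^2A/2)^{1/3}$ as $A\to0$, whatever the shape of demand, and a product that nobody buys achieves it.

We also give a two-segment example in which a larger market potential drives the manufacturer to break-even. Both effects found by Wadhwa and Kavitha are therefore consistent with utility-maximizing customers.

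### Literature Review

The idea that a direct channel without sales can discipline a retailer is due to Chiang, Chhajed and Hess (2003). Their valuations are uniform, and every customer values the direct product at the same fraction of the retail product. Farrell and Katz (2000) study related price squeezes by an integrated monopolist. Arya, Mittendorf and Sappington (2007) show, in a linear quantity-setting model, that encroachment can benefit the retailer. Harm to consumers or to welfare has been derived from secret contracts (Pan, 2018), bargaining over two-part tariffs (Matsushima, Mizuno and Pan, 2018) and shopping costs (Caprice and Shekhar, 2025).

These papers show that particular effects can occur. We are not aware of an earlier description of the whole set of possible outcomes, or of a distribution-free bound like Theorem 3. Our results do not contain those of Wadhwa and Kavitha (2026), whose demand system allows asymmetric cross-price effects and need not come from a population of our type.

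Our approach follows Bergemann, Brooks and Morris (2015), who fix a demand curve and describe the outcomes of all market segmentations. Armstrong and Zhou (2022) ask a similar question about consumer information in a duopoly. We borrow from this literature the use of demand curves along which a seller's profit is constant. The unit-elastic curve behind Theorem 2 is adapted from Condorelli and Szentes (2020). The new difficulty is that the supplier chooses the in-house price itself, so it can move the curve and must be given a reason not to. Theorem 3 is related to the observation of Akerlof and Yellen (1985) that second-order changes in incentives can have first-order effects.

## 2. Model Description

A supplier and its in-house manufacturer $M$ form a coalition $\mathbb V$, which supplies out-house manufacturers $M_1,\dots,M_n$. Each finished unit requires one unit of raw material. The coalition first quotes an in-house retail price $p\in\mathbb R$ and wholesale prices $q\in\mathbb R^n$. The out-house manufacturers then simultaneously quote retail prices $z_1,\dots,z_n$. Any production unit may instead take the action $n_o$ of not operating.

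Unit costs are constant, and we measure everything net of them. Wholesale prices are net of the raw-material cost. Retail prices and valuations are net of both the raw-material cost and the relevant production cost. Thus $z_i-q_i$ is the margin of $M_i$, and $p<0$ means that the in-house product is offered below cost.

### 2.1 Market Response

A customer has valuations $v=(v_1,\dots,v_n)$ for the out-house products and $u$ for the in-house product. The *market* is the density $f$ of $v$, which need not have total mass one.

**A.1** The density $f$ is positive and Lipschitz on $\Omega=[-\underline v,\bar v]^n$, where $\underline v\ge0$ and $\bar v>0$, and vanishes elsewhere.

Retail prices lie in $[0,\bar v]$, and $z_i=\bar v$ stands for $n_o$. Put $\psi_i=z_i+\max\{0,\max_{j\ne i}(v_j-z_j)\}$. Without the in-house product, the demand of $M_i$ and its slope are

$$D_i(z)=\int \mathbf 1_{\{v_i\ge\psi_i\}}f(v)\,dv,\qquad b_i(z):=-\frac{\partial D_i}{\partial z_i}=\int \mathbf 1_{\{\psi_i<\bar v\}}f(\psi_i,v_{-i})\,dv_{-i}.$$

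For $z_i<\bar v$, the last integral is over a box whose sides are Lipschitz in $z$. Hence $D_i$ and $b_i$ are positive and Lipschitz there. Comparing the two integrals gives

$$D_i\le h\,b_i,\qquad h:=\bar v\,\max_\Omega f/\min_\Omega f. \tag{1}$$

An *in-house product* is a finite measure $\mu$ on pairs $(v,u)$ whose $v$-marginal is the market, possibly enlarged by customers with all $v_i<0$. These extra customers form a dedicated base of $M$.

Each customer takes the option with the largest surplus among $v_i-z_i$, $u-p$ and $0$. She takes the in-house product only if it is strictly best, and she prefers an out-house product to no purchase when they tie. We write $x_i$ for the sales of $M_i$ and $y$ for those of $M$.

### 2.2 Utilities

Operating costs are $O_1,\dots,O_n,O_M\ge0$. An operating out-house manufacturer earns $(z_i-q_i)x_i-O_i$, and one that does not operate earns zero. The coalition earns

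$$U_{\mathbb V}=G-O_M\mathbf 1_{\{p\ne n_o\}},\qquad G:=\sum_iq_ix_i+py,$$

with $py=0$ if $p=n_o$.

A triple $(p,q,z)$ is *feasible* if $z$ is a pure Nash equilibrium among the out-house manufacturers given $(p,q)$. A *Stackelberg equilibrium* is a feasible triple that maximizes $U_{\mathbb V}$. For $n=1$ this is the usual notion, with the follower's ties resolved in favor of the leader.

Define

$$\Phi(z):=\sum_{i:\,z_i<\bar v}\Big(z_iD_i(z)-\frac{D_i(z)^2}{b_i(z)}\Big),\qquad W:=\max_{z\in[0,\bar v]^n}\Phi(z).$$

The function $\Phi$ is continuous by (1). We make two further assumptions.

**A.2** For each $i$ and $z_{-i}$, the marginal revenue $z_i-D_i/b_i$ is strictly increasing in $z_i\in[0,\bar v)$.

**A.3** At some maximizer $z_{sh}$ of $\Phi$, every operating manufacturer has $D_i^2/b_i\ge O_i$.

Assumption A.2 holds for log-concave $f$, since $D_i$ is then log-concave (Caplin and Nalebuff, 1991). Assumption A.3 says that the manufacturers cover their operating costs before encroachment. None of the assumptions restricts $u$.

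### 2.3 Preliminary analysis and discussions

Suppose that $M_i$ has positive sales and a nonnegative margin, and does not gain by raising its price. Suppose also that raising $z_i$ by $\epsilon$ costs it at most $S_i\epsilon+o(\epsilon)$ customers. Then $x_i\le(z_i-q_i)S_i$, that is,

$$q_ix_i\le z_ix_i-x_i^2/S_i. \tag{2}$$

**Lemma 1 [Shut-down regime].** *Under A.1–A.3, the best utility of the coalition with $p=n_o$ is $W$.*

**Proof.** Inequality (2) with $S_i=b_i$ gives $G\le\Phi(z)\le W$. Conversely, at $z_{sh}$ set $q_i=z_i-D_i/b_i$ for the operating manufacturers and $q_i=\bar v$ for the others. The derivative of the profit of $M_i$ in its own price is

$$b_i\big[q_i-(z_i-D_i/b_i)\big]. \tag{3}$$

By A.2 and A.3, the triple is feasible. It yields $W$. $\square$

**Notation for one out-house manufacturer.** When $n=1$, let $P$ be the inverse of $D$ and let $R(a)=aP(a)$ for $0\le a\le D(0)$. The customer of *rank* $a$ has $v=P(a)$. Assumption A.2 says that $R$ is strictly concave, and $W=\max_a aR'(a)>0$. Integrating $R'(a)\le W/a$ gives

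$$R(a)\ge R(x)-W\ln(x/a)\qquad(0<a\le x). \tag{4}$$

Before encroachment the manufacturer sells $x_{sh}=D(z_{sh})$ and has gross profit $\Pi_{sh}=R(x_{sh})-W$. An integrated chain selling only the out-house product maximizes $R$. We denote its quantity, price and gross profit by $x_I$, $z_I$ and $R_I$. Double marginalization means that $z_I<z_{sh}$.

## 3. In-house operates at loss (I$\ell$ regime)

Call the in-house unit *idle* if $p\ne n_o$ and $y=0$. It then pays $O_M$ and has no revenue, as in the I$\ell$ regime of Wadhwa and Kavitha (2026). Our main result describes the outcomes of this regime.

**Theorem 1 [Outcomes with an idle in-house unit].** *Assume A.1–A.3. Let $z\in(0,\bar v)^n$ and $q\in\mathbb R^n$, and consider the conditions*

$$(z_i-q_i)D_i(z)\ge O_i\quad\text{for all } i, \tag{5}$$

$$z_i-q_i\le D_i(z)/b_i(z)\quad\text{for all } i, \tag{6}$$

$$\sum_iq_iD_i(z)\ge W+O_M. \tag{7}$$

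*(i) If some in-house product has a Stackelberg equilibrium $(p,q,z)$ with an idle in-house unit, then (5)–(7) hold.*

*(ii) Suppose that $q_i<z_i$ for all $i$, that (5) holds, and that all inequalities in (6) and (7) are strict. Then there are an in-house product and a price $p$ such that $(p,q,z)$ is the unique Stackelberg equilibrium and the in-house unit is idle. The product can be chosen with $u<0$ for every customer.*

The proof is in the Appendix.

**Remarks.**

(a) The three conditions say that no manufacturer wants to exit, that none wants to cut its price, and that the supplier does not want to shut its unit. Apart from boundary cases, the supplier's optimization over all $n+1$ prices imposes nothing more.

(b) With zero operating costs, *every* $z\in(0,\bar v)^n$ with $\sum_iz_iD_i(z)>W$ is an equilibrium price vector. It suffices to take small margins in part (ii).

(c) Part (ii) allows equality in (5) when $O_i>0$. The in-house unit can therefore be idle while every manufacturer is held at break-even. Wadhwa and Kavitha (2026) raise this combination as a possibility but do not find it in their numerical study.

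(d) The construction has two ingredients. For each manufacturer, a small group of customers is ready to leave if it raises its price, and this supports the prescribed margin. These customers are nearly indifferent among all options, so their influence disappears when the supplier moves far from the target. In addition, weak loyalty is spread thinly over the whole market. Any nearby policy that would raise wholesale profit then triggers in-house sales, which are costly because $p$ is far below cost.

### 3.1 One out-house manufacturer

For $n=1$, condition (6) reads $qx\ge xR'(x)$ with $x=D(z)$. It follows from (7), and it is strict whenever (7) is.

**Corollary 1.** *Assume A.1–A.3 and $n=1$, and let $0<z<\bar v$. Every equilibrium outcome $(q,z)$ with an idle in-house unit satisfies*

$$qD(z)\ge W+O_M\quad\text{and}\quad(z-q)D(z)\ge O_1.$$

*Conversely, if these hold, the first is strict and $q<z$, then $(q,z)$ is such an outcome for some in-house product.*

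Suppose that $O_1+O_M<\Pi_{sh}$. Then the attainable prices include the open interval

$$\{z:zD(z)>W+O_1+O_M\},$$

which contains both $z_I$ and $z_{sh}$. An idle unit can thus leave consumers better off than full integration would. It can also leave them worse off than before encroachment.

### 3.2 Prices below the integrated price

The next lemma identifies what such low prices require.

**Lemma 2.** *Assume A.1–A.3 and $n=1$. Let $(p,q,z)$ be a Stackelberg equilibrium with an idle in-house unit and $z<z_I$. Put $x=D(z)$ and $\kappa=\max\{-p,0\}$.*

*(i) If $D$ is log-concave, then the loyalty $v-u$ is not independent of $v$.*

*(ii) We have $(R_I-zx)^2\le2(z-q)(x-x_I)(R_I+\kappa x_I)$.*

The proof is in the Appendix.

By part (ii), for fixed $z<z_I$ the amount $\kappa$ must grow at least like $1/(z-q)$ as the margin shrinks. The below-cost price in our construction therefore cannot be avoided in general. Section 6.2 shows that some prices below $z_I$ arise without it.

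## 4. Co-existence with an arbitrary in-house product

We now take $n=1$ and allow the in-house unit to sell. Wholesale profit may then fall below $W$, because retail profit can make up the difference. One restriction survives: the supplier must not want to raise its wholesale price.

**Theorem 2 [Outcomes under co-existence].** *Assume A.1–A.3 and $n=1$. Let $q>0$, $0<x\le D(0)$ and $\Pi:=(z-q)x\ge O_1$. Consider the condition*

$$R(a)\ \ge\ zx-qx\ln\frac xa\qquad\text{for all } a\in\Big[x\exp\Big(-\frac{\Pi-O_1}{qx}\Big),\,x\Big]. \tag{8}$$

*(i) If some in-house product has a Stackelberg equilibrium with wholesale price $q$, out-house price $z$ and out-house sales $x$, then (8) holds.*

*(ii) If (8) is strict throughout its interval, then some in-house product has a unique Stackelberg equilibrium, and this equilibrium has these values of $q$, $z$ and $x$.*

The proof is in the Appendix.

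At $a=x$, condition (8) says that $x\le D(z)$. The rest of it is automatic when $qx\ge W$, by (4).

Every point that satisfies (8) is a limit of points that satisfy it strictly. If $\Pi>O_1$, lower $z$ slightly. If $\Pi=O_1$, lower $z$ and $q$ by the same small amount. Hence the supremum of the manufacturer's gross profit, over all in-house products and equilibria with $qx>0$, equals the supremum of $\Pi$ subject to the conditions of Theorem 2.

## 5. The value of encroachment

In Theorem 1, a product worth less than its cost to every customer can still be valuable to the supplier. This requires a below-cost price. We now ask what encroachment is worth when such prices are ruled out.

Measure an in-house product by its *stand-alone surplus*

$$A:=\int u^+\,d\mu.$$

This is the largest total surplus it could create as the only product on the market. In particular, $A$ bounds the coalition's profit after eliminating the out-house manufacturer.

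**Theorem 3 [Cube-root law].** *Assume A.1–A.3 and $n=1$.*

*(i) For every in-house product with $A<\infty$ and every feasible triple with $p\ge0$,*

$$(G-W)^3\le\tfrac32\,G^2A. \tag{9}$$

*(ii) Suppose that $R$ is twice continuously differentiable near $x_{sh}$ and that $O_1<\Pi_{sh}$. For every small $A>0$, there are an in-house product with stand-alone surplus $A$ and a feasible triple with $p=0$ and $y=0$ such that*

$$G=W+(1+o(1))\big(\tfrac32W^2A\big)^{1/3}\qquad(A\to0).$$

*Hence the constant in (9) is best possible in every such market.*

The proof is in the Appendix.

The exponent has a simple source. Near the manufacturer's optimum, a change of order $\Delta$ in its quantity changes its profit by order $\Delta^2$. To induce the change, it suffices to give a surplus of order $\Delta^2$ to a mass of customers of order $\Delta$. This uses $A$ of order $\Delta^3$, while the supplier gains order $\Delta$.

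For small $A$ there is therefore a range of operating costs, from $A$ to nearly $(3W^2A/2)^{1/3}$, in which a suitable in-house unit cannot pay for itself but is worth running.

## 6. Numerical illustration

### 6.1 Limits under linear demand

Take $D(z)=1-z$ and zero operating costs. Then $W=1/8$, $\Pi_{sh}=1/16$, $z_{sh}=3/4$ and $z_I=1/2$.

- **Idle unit.** By Corollary 1, the retail price can lie anywhere strictly between $(2-\sqrt2)/4\approx0.146$ and $(2+\sqrt2)/4\approx0.854$. The supremum of the manufacturer's profit is $1/8$, twice its original profit.
- **Arbitrary unit.** Numerical maximization subject to (8) gives a supremum of about $0.156$, or about $2.5$ times the original profit. It is approached near $q=0.14$, $z=0.40$ and $x=0.60$.
- **A nearly worthless product.** Use the construction of Theorem 3(ii) with the chord over $[0.2,0.3]$. It gives $G=0.15$ and $A=0.025-0.06\ln1.5\approx0.00067$. A product whose stand-alone surplus is about $0.54\%$ of $W$ thus raises the supplier's profit by at least $20\%$.

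### 6.2 Two loyalty segments with varying market potential

Let $D(z)=d-z$, with market potential $d\in[1,1.2]$, and let $O_1=0.022$ and $O_M=0.05$. Customers with $v>d-1/4$ have $u=v-0.5$. All others have $u=v-0.45$. We solve the game by considering the price gap $z-p$.

If $z-p<0.45$, the in-house product has no effect even after a small rise in $z$. Then (2) gives $G\le W=d^2/8$.

If $0.45<z-p\le0.5$, each product is bought by only one segment. The gross profit of the whole chain is at most

$$\tfrac14(d-0.25)+\tfrac14(d-0.7)^2\le d^2/4-0.04.$$

If only the in-house product sells, that profit is at most $(d-0.45)^2/4$, which is smaller still.

If $z-p=0.45$, the unit is idle and $x=d-z$. For $x<0.3$ we again have $G\le d^2/4-0.04$. For $x\ge0.3$, the manufacturer's best price increase is $0.05$, which retains only the top segment. Deterring it requires a gross profit of at least $x/(80x-20)$. The smallest margin that does so and covers $O_1$ is below $x$, so price cuts are unprofitable as well. The supplier therefore obtains

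$$G=x(d-x)-\max\Big\{\frac{x}{80x-20},\,0.022\Big\}.$$

At $x=d/2$ this is at least $d^2/4-0.025$. It beats the other cases and, after subtracting $O_M$, it beats shutting down.

For $d=1$, the derivative of $G$ at $x=1/2$ is positive, and the optimum is $x\approx0.521$. The retail price $z\approx0.479$ is below the fully integrated price $1/2$, although $p\approx0.029$ is above cost. The manufacturer's gross profit is about $0.024$, which exceeds $O_1$.

For $d=1.2$, the optimum is $x=0.6$ and the manufacturer just breaks even. The larger market contains more weakly loyal buyers, and these make a price increase easier to deter.

## 7. Conclusions

In a regular market, the demand observed before encroachment places few restrictions on what follows. With an idle in-house unit, the restrictions are essentially the three conditions of Theorem 1, for any number of manufacturers. A prediction that encroachment lowers prices, or that it helps the downstream firm, must therefore use information about which customers are loyal. For one manufacturer, two quantitative limits need no such information: the logarithmic condition (8) and, under prices that cover cost, the cube-root bound (9).

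Several questions remain open. For $n\ge2$ we have considered only pure follower equilibria selected by the supplier, and we have not extended Theorems 2 and 3. We have also not determined the exact outcome set when the in-house loss per unit has a prescribed bound. Lemma 2 gives only a necessary condition for that problem.

## References

Akerlof, G.A., Yellen, J.L., 1985. Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review* 75, 708–720.

Armstrong, M., Zhou, J., 2022. Consumer information and the limits to competition. *American Economic Review* 112, 534–577.

Arya, A., Mittendorf, B., Sappington, D.E.M., 2007. The bright side of supplier encroachment. *Marketing Science* 26, 651–659.

Bergemann, D., Brooks, B., Morris, S., 2015. The limits of price discrimination. *American Economic Review* 105, 921–957.

Caplin, A., Nalebuff, B., 1991. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 25–59.

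Caprice, S., Shekhar, S., 2025. Welfare implications of supplier encroachment with consumer shopping costs. TSE Working Paper 1629.

Chiang, W.K., Chhajed, D., Hess, J.D., 2003. Direct marketing, indirect profits: A strategic analysis of dual-channel supply-chain design. *Management Science* 49, 1–20.

Condorelli, D., Szentes, B., 2020. Information design in the holdup problem. *Journal of Political Economy* 128, 681–709.

Farrell, J., Katz, M.L., 2000. Innovation, rent extraction, and integration in systems markets. *Journal of Industrial Economics* 48, 413–432.

Matsushima, N., Mizuno, T., Pan, C., 2018. A manufacturer's incentive to open its direct channel and its impact on welfare. ISER Discussion Paper 1026.

Pan, C., 2018. Supplier encroachment and consumer welfare: Upstream firm's opportunism and multichannel distribution. ISER Discussion Paper 1020.

Wadhwa, G., Kavitha, V., 2025. What should the encroaching supplier do in markets with some loyal customers? A Stackelberg game approach. arXiv:2504.09591.

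Wadhwa, G., Kavitha, V., 2026. What should the encroaching supplier do?: A Stackelberg game approach. arXiv:2607.22846.

## Appendix

### Proof of Theorem 1

**Part (i).** Since $y=0$, we have $x_i=D_i(z)$. The option to exit gives (5), and Lemma 1 gives (7). If $M_i$ lowers its price, the in-house unit still sells nothing, so the demand of $M_i$ is still $D_i$. The derivative (3) must therefore be nonnegative, which is (6).

**Part (ii).** Put $d_i=D_i(z)$, $m_i=z_i-q_i>0$ and $s=\sum_iq_id_i$. We first choose small constants $\lambda,r\in(0,1)$, and then a large constant $\kappa>\bar v$. Constants in $O(\cdot)$ depend only on $f$ and $(q,z)$.

**Step 1: The product.** Since (6) is strict, we may take $\lambda$ so small that

$$\sigma_i:=d_i(1/m_i-\lambda)-b_i(z)>0\quad\text{for all } i. \tag{10}$$

Take $r$ so small that $z+[-4r,4r]^n\subset(0,\bar v)^n$. Define

$$\varphi=\min_\Omega f,\qquad\beta=\varphi r^{n-1},\qquad\theta_i=\frac{\beta}{\beta+\sigma_i},\qquad\bar g=r\min_i\theta_i.$$

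For each customer write $w_i=v_i-z_i$ and $w^+=\max\{0,w_1,\dots,w_n\}$. In each of the disjoint boxes

$$\{0<w_i<r,\ \ -r<w_j<0\text{ for } j\ne i\},$$

select a sub-population of constant density $\varphi$ and call it *$i$-marked*.

Let $g_1=\min\{\theta_iw_i,\bar g\}$ for $i$-marked customers, and $g_1=\bar g$ for unmarked customers. Give every customer an independent exponential variable $g_2$ with rate $\lambda$. Set

$$g=\min\{g_1,g_2\},\qquad u=(w^+-g)^+-\kappa.$$

Then $u<0$ for everyone. The target triple is $(-\kappa,q,z)$.

Write a general in-house price as $t-\kappa$. For retail prices $z'$, put $e_k=z'_k-z_k-t$ and

$$\rho(v)=w^+-\max\{t,\ \max_k(w_k-e_k)\}.$$

For $t\ge0$, a customer buys the in-house product exactly when $g<\rho$. Otherwise she makes her *baseline choice*, meaning her choice at $z'$ in the absence of that product.

**Step 2: The target is feasible.** At the target, $\rho=0$ and so $y=0$. Exit is unprofitable by (5). After a price cut we have $\rho\le0$, so demand is the baseline demand. Such a cut is unprofitable by (3), (6) and A.2.

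Now let $M_i$ raise its price by $\epsilon>0$. Its remaining baseline buyers have $\rho=\epsilon$. If $\epsilon>\bar g$, it loses all of them. If $\epsilon\le\bar g$, those with $g_1<\epsilon$ are the $i$-marked customers with $\epsilon\le w_i<\epsilon/\theta_i$, whose mass is $\sigma_i\epsilon$. Its sales are therefore

$$\exp(-\lambda\epsilon)\,\big[D_i(z_i+\epsilon,z_{-i})-\sigma_i\epsilon\big].$$

Put $c=b_i(z)/d_i$ and $c'=1/m_i-\lambda$, so that $\sigma_i=d_i(c'-c)$. By A.2, the price $z_i$ is optimal in the baseline market when its margin is $1/c$. Hence $D_i(z_i+\epsilon,z_{-i})\le d_i/(1+c\epsilon)$, and sales are at most

$$\frac{d_i}{1+\lambda\epsilon}\Big[\frac1{1+c\epsilon}-(c'-c)\epsilon\Big]\le\frac{d_i}{(1+\lambda\epsilon)(1+c'\epsilon)}\le\frac{m_id_i}{m_i+\epsilon}.$$

So no price increase is profitable. The target is feasible and has $G=s$.

**Step 3: Reductions.** Call a triple $(t-\kappa,q',z')$ *admissible* if every manufacturer with positive sales has a nonnegative margin and does not gain by raising its price. Every feasible triple with $p\ne n_o$ is admissible. We show that every admissible triple other than the target has $G<s$. Since $s-O_M>W$, this proves the theorem. Write $x'_k$ for the out-house sales at such a triple.

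Suppose that $t<0$. Raise all wholesale and retail prices, including the in-house price, by $|t|$, capping out-house retail prices at $\bar v$. Out-house sales, the margins of firms with positive sales, and the effects of their price increases are unchanged. We obtain an admissible triple with $t=0$, whose in-house sales are no larger. Before the shift every customer bought something, so $G$ strictly increases. It therefore suffices to treat $t\ge0$.

If $t\ge\bar v$, nobody buys the in-house product at any out-house prices. Then $G\le W<s$ by (2).

Now let $0\le t<\bar v$. Each in-house sale loses at least $\kappa-\bar v$, and

$$y\ge\int\big(1-\exp(-\lambda\rho^+)\big)f\,dv. \tag{11}$$

The function $\rho$ is 2-Lipschitz in the maximum norm. If $\rho\ge\bar g/2$ somewhere on $\Omega$, then

$$y\ge\varphi(\bar g/8)^n\big(1-\exp(-\lambda\bar g/4)\big).$$

Wholesale profit is at most $\bar v\int f$, so $G<s$ once $\kappa$ is large. We may thus assume that

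$$\rho<\bar g/2\quad\text{on }\Omega. \tag{12}$$

In particular, the cap $\bar g$ affects no choice, either at $z'$ or after a small price increase.

Let $M_k$ raise its price by a small $\epsilon$. For customers whose baseline choice remains $k$, the value $\rho=w^+-w_k+e_k$ rises by exactly $\epsilon$. A lost customer therefore either changes her baseline choice, or has $g_2\in[\rho,\rho+\epsilon)$, or is marked and has $g_1\in[\rho,\rho+\epsilon)$. We can thus apply (2) with

$$S_k=b_k(z')+\lambda D_k(z')+T_k, \tag{13}$$

where $T_k\epsilon$ bounds the mass of the last group.

**Step 4: Triples far from the target.** Suppose that $t\ge2r$ or that some $e_j\le-3r$. Every marked customer then has $\rho\le-r$. Hence we can take $T_k=0$, and (12) gives

$$(1-\lambda r)D_k(z')\le x'_k\le D_k(z').$$

By (1), (2) and (13),

$$G\le\sum_{k:\,z'_k<\bar v}\Big[z'_kD_k(z')-\frac{(1-\lambda r)^2}{1+\lambda h}\,\frac{D_k(z')^2}{b_k(z')}\Big]\le W+O(\lambda).$$

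This is less than $s$ for small $\lambda$.

**Step 5: Triples near the target.** Suppose that $t<2r$ and that all $e_j>-3r$. A customer with $w_k=4r$ and all other $w_j=0$ has $\rho\ge\min\{r,e_k\}$. By (12), $e_k<\bar g/2$ for every $k$, and so $\|z'-z\|_\infty\le3r$. Marked customers have total mass $n\varphi r^n$, and $g_2$ diverts at most a fraction $\lambda r$ of customers. Therefore $x'_k=d_k+O(r)$.

We next bound $T_k$. For a $k$-marked baseline buyer of $k$, we have $\rho=e_k$. The condition $\theta_kw_k\in[e_k,e_k+\epsilon)$ holds on mass at most $\beta\epsilon/\theta_k$. For an $i$-marked buyer with $i\ne k$, the corresponding condition confines $w_k$ to an interval of length $\epsilon$ once the other coordinates are fixed. It holds on mass at most $\beta\epsilon$. Thus we can always take $T_k=\sigma_k+n\beta$.

Call $k$ *restrained* if $e_k\ge\theta_k(t+e_k)$. There are two cases.

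*Case 1: Some $k$ is not restrained.* Its own marked buyers have $w_k\ge t+e_k$, so $\theta_kw_k\ge\theta_k(t+e_k)>e_k$. They contribute nothing to $T_k$ for small $\epsilon$. We can take $T_k=(n-1)\beta=O(r)$, which gives

$$S_k=b_k(z)+O(r+\lambda).$$

If there is another manufacturer $j$, then $n\ge2$ and $\beta=O(r)$. By (10) and (13), we can take $S_j=d_j/m_j+O(r)$. Summing (2) gives

$$G\le s-\Big(\frac{d_k^2}{b_k(z)}-m_kd_k\Big)+O(r+\lambda).$$

The bracket is positive because (6) is strict. Hence $G<s$ for small $r$ and $\lambda$. We now fix these two constants.

*Case 2: Every $k$ is restrained.* Then $e_k\ge0$ and

$$0\le z'_k-z_k=t+e_k\le e_k/\theta_k<r/2. \tag{14}$$

No $i$-marked customer buys from a manufacturer $k\ne i$. Apart from the effect of $g_2$, the $k$-marked buyers of $k$ are exactly those with $w_k\ge e_k/\theta_k$. This description remains valid as $e_k$ increases slightly, so these buyers are lost at rate at most $\beta/\theta_k$. In the baseline slope $b_k(z')$, the $k$-marked customers account for exactly $\beta$. We can therefore improve (13) to

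$$S_k=b_k(z')-\beta+\beta/\theta_k+\lambda D_k(z')=b_k(z')+\sigma_k+\lambda D_k(z').$$

By (10), this equals $d_k/m_k$ at $z'=z$.

Let $E=\max_ke_k$. We have $D_k(z')-y\le x'_k\le D_k(z')$. By (2), (14) and the Lipschitz continuity of $D_k$ and $b_k$,

$$\sum_kq'_kx'_k\le s+C(E+y),$$

where $C$ depends neither on $\kappa$ nor on the triple.

Customers with $w_k\in[r,2r]$ and all other $w_j\in[-r,0]$ have $\rho=e_k$. So (11) gives

$$y\ge\varphi r^n\big(1-\exp(-\lambda E)\big)\ge\tfrac12\varphi r^n\lambda E.$$

Consequently $G\le s+C'y-(\kappa-\bar v)y$, with $C'$ independent of $\kappa$ and of the triple. For large $\kappa$, this is less than $s$ unless $y=0$.

If $y=0$, then $E=0$, and (14) gives $t=0$ and $z'=z$. Inequality (2) now gives $q'_k\le q_k$ for all $k$. Hence $G<s$ unless the triple is the target. $\square$

### Notation for the remaining proofs

Let $n=1$. At in-house price $p$, a customer buys the out-house product exactly when her *effective valuation* $v-(u-p)^+$ is at least $z$. Define

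$$D^p(z)=\mu\{v-(u-p)^+\ge z\},\qquad\pi_p(\omega)=\max_{0\le z\le\bar v}(z-\omega)D^p(z).$$

The maximum exists because $D^p$ is nonincreasing and left-continuous, with $D^p(\bar v)=0$.

Let $z(\omega)$ be a maximizer and $x(\omega)$ its sales. The function $\pi_p$ is convex and nonincreasing, and $-x(\omega)$ is a subgradient at $\omega$. Thus $\pi_p'(\omega)=-x(\omega)$ almost everywhere. The triple $(p,\omega,z(\omega))$ is feasible whenever $\pi_p(\omega)\ge O_1$.

For the triple under discussion, write $m=z-q$, $s=qx$ and $\Pi=mx$.

### Proof of Lemma 2

Put $t=z_I-z>0$ and $p'=p+t$. We have $s\ge W>0$ and $R_I>s+\Pi$. Idleness gives $u-p\le(v-z)^+$ almost everywhere. Hence only customers with $v>z_I$ can have $u>p'$. Moreover, at $p'$ the in-house unit is idle whenever the out-house price is at most $z_I$.

**Part (i).** Suppose that $v-u$ is independent of $v$. For $\epsilon\ge0$, let $H(\epsilon)$ be the fraction of customers with $v-u\ge z-p+\epsilon$. Log-concavity and the optimality of $z$ give

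$$\frac{D^{p'}(z_I+\epsilon)}{x_I}=\frac{D(z_I+\epsilon)H(\epsilon)}{D(z_I)}\le\frac{D(z+\epsilon)H(\epsilon)}{D(z)}\le\frac m{m+\epsilon}\qquad(\epsilon>0).$$

Let the coalition quote $p'$ and $q'=z_I-\Pi/x_I>0$. At price $z_I$ the manufacturer earns $\Pi\ge O_1$ with a margin of at least $m$. By the display, no higher price does better, so some best response is at most $z_I$. It gives the coalition $G\ge q'x_I=R_I-\Pi>s$, a contradiction.

**Part (ii).** Effective valuations rise by at most $t$ from $p$ to $p'$, so $\pi_{p'}(q+t)\le\Pi$. At $\omega_0=s/x_I$, the price $z_I$ gives $\pi_{p'}(\omega_0)\ge R_I-s>\Pi$. Choose $\omega_1\in(\omega_0,q+t]$ with $\pi_{p'}(\omega_1)=\Pi$.

For $\omega\in(\omega_0,\omega_1)$, the triple $(p',\omega,z(\omega))$ is feasible and must have $G\le s$. If $z(\omega)\le z_I$, it would have $G\ge\omega x_I>s$. Hence $z(\omega)>z_I$, and total sales of the two products are at most $x_I$. It follows that

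$$\omega x(\omega)-\kappa\big(x_I-x(\omega)\big)\le s.$$

So $x(\omega)\le L/(\omega+\kappa)$, where $L=s+\kappa x_I$. Integrating over $(\omega_0,\omega_1)$ gives

$$R_I-zx\le L\ln\frac{q+t+\kappa}{\omega_0+\kappa}=L\ln\Big(1+\frac BL\Big),$$

where $B=(q+t)x_I-s=R_I-zx+m(x-x_I)$.

For $\xi\ge0$ we have $\ln(1+\xi)\le\xi-\xi^2/(2+2\xi)$. Therefore $B^2\le2m(x-x_I)(L+B)$. The claim follows from $B\ge R_I-zx$ and $L+B\le R_I+\kappa x_I$. $\square$

### Proof of Theorem 2

**Part (i).** If $p<0$ or $p=n_o$, then Lemma 1 gives $s\ge W$. Since $R(x)\ge zx$, condition (8) follows from (4).

Let $p\ge0$ and $\omega>q$. Then $x(\omega)\le x$. If this inequality is strict, then $z(\omega)>z$. If it is an equality, then $z(\omega)=z$, because both are the highest price with sales $x$. In either case in-house sales do not fall. The optimality of $q$ therefore gives

$$\omega x(\omega)\le s\qquad\text{whenever }\omega>q\text{ and }\pi_p(\omega)\ge O_1.$$

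Put $\omega_1=q\exp((\Pi-O_1)/s)$. Integrating from $\pi_p(q)=\Pi$ shows that $\pi_p$ cannot reach $O_1$ before $\omega_1$, and that

$$\pi_p(\omega)\ge\Pi-s\ln(\omega/q)\qquad(q\le\omega\le\omega_1).$$

Moreover $x(\omega_1)\le s/\omega_1$, where we take $x(q)=x$.

The interval in (8) is $[s/\omega_1,x]$. For $a$ in this interval, the convex function $\pi_p(\omega)+\omega a$ has a nonpositive subgradient at $q$ and a nonnegative one at $\omega_1$. Its minimum over $\mathbb R$ is thus attained in $[q,\omega_1]$.

At $\omega=R'(a)$, the concavity of $R$ and the inequality $D^p\le D$ give $R(a)-\omega a\ge\pi_p(\omega)$. Hence

$$R(a)\ge\min_{\omega}\big[\pi_p(\omega)+\omega a\big]\ge\min_{\omega>0}\Big[\Pi-s\ln\frac\omega q+\omega a\Big]=zx-s\ln\frac xa.$$

**Part (ii).** For small $\gamma\in(0,q)$, define

$$a_1=x\exp\Big(-\frac{\Pi-O_1}{s-\gamma x}\Big),\qquad\tilde R(a)=zx-(s-\gamma x)\ln\frac xa-\gamma(x-a)\quad(a_1\le a\le x).$$

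Direct calculation gives

$$a\tilde R'(a)=s-\gamma(x-a),\qquad\tilde R'(a)\ge q,\qquad\tilde R(a)-a\tilde R'(a)\ge O_1, \tag{15}$$

with equality in the last relation only at $a_1$.

Let $\tilde P(a)=\tilde R(a)/a$ on $[a_1,x]$ and $\tilde P(a)=\tilde P(a_1)$ on $[0,a_1]$. By (15), $\tilde P$ is strictly decreasing on $[a_1,x]$, and $\tilde P(x)=z$. Since (8) is strict, $\tilde P<P$ on $[0,x]$ for small $\gamma$.

Put $\eta=\gamma/2$ and define the product as follows.

- A customer of rank $a\le x$ has $u=\eta+P(a)-\tilde P(a)$.
- Every other customer of the market has $u=\eta+\bar v+1$.
- A dedicated base of mass $\Lambda$ has $v=-1$ and $u$ uniform on $[\eta,3\eta/2]$.

Let $N=\int f$, and fix $t_0>0$ smaller than $1$, $z$, $\eta$ and $\min_{[0,x]}(P-\tilde P)$.

Consider a feasible triple with $p=\eta+t$, $|t|\le t_0$, and wholesale price $q'$. Every customer of the original market buys one of the two products. Effective valuations equal $\tilde P+t$ for ranks up to $x$ and are negative otherwise. So out-house sales $a$ lie in $\{0\}\cup[a_1,x]$, and the out-house price is $\tilde P(a)+t$ when $a>0$. We claim that

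$$q'a\le s-\gamma(x-a)+ta.$$

For $a>a_1$, comparison with slightly smaller quantities gives $q'-t\le\tilde R'(a)$. For $a=a_1$, break-even gives $(q'-t)a_1\le\tilde R(a_1)-O_1$. In both cases the claim follows from (15). For $a=0$ it holds because $\gamma x<s$.

The coalition's gross profit from the original market is therefore at most

$$s+\eta(N-x)-\eta(x-a)+tN.$$

At $t=0$, the value $s+\eta(N-x)$ requires $a=x$ and $q'=q$. That triple is feasible, because $\tilde R'\ge q$ and $\Pi\ge O_1$.

For every real $t$, the dedicated base yields at most $\Lambda(\eta-\min\{|t|,\eta\})$, with equality at $t=0$. Taking $\Lambda>N$ thus rules out $0<|t|\le t_0$. If $|t|>t_0$ or $p=n_o$, the coalition loses at least $\Lambda t_0$ on the base. Its profit from the original market, plus any saving of $O_M$, has an upper bound independent of $\Lambda$. So for large $\Lambda$, the triple $(\eta,q,z)$ is the unique Stackelberg equilibrium. $\square$

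### Proof of Theorem 3

**Part (i).** Let $K=\int(u-p)^+d\mu$. For $p\ge0$ we have $u^+\ge(u-p)^++p\mathbf 1_{\{u>p\}}$, and so $0\le py\le A-K$.

Define $F(\xi)=\frac23(\xi-W)^3/\xi^2$ for $\xi>W$, and $F(\xi)=0$ otherwise. Then $0\le F'\le2/3$. We claim that $F(s)\le K$.

We may assume that $s>W$, so that $q,x>0$. The optimality of $z$ gives $D^p(z')\le\Pi/(z'-q)$ for all $z'>q$. Hence every point $(a,z')$ with $q+\Pi/a<z'<P(a)$ satisfies $D^p(z')<a<D(z')$.

The area between the two demand curves is

$$\int_0^\infty\big(D(z')-D^p(z')\big)\,dz'=\int\Big[v^+-\big(v-(u-p)^+\big)^+\Big]d\mu\le K.$$

We now use (4) and $R(x)\ge s+\Pi$, and substitute $a=x\exp(-\tau)$:

$$\begin{aligned}
K&\ge\int_0^x\frac{(R(a)-\Pi-qa)^+}{a}\,da\\
&\ge\int_0^\infty\big(s(1-\exp(-\tau))-W\tau\big)^+d\tau\\
&\ge\int_0^\infty\Big((s-W)\tau-\frac{s\tau^2}2\Big)^+d\tau=F(s).
\end{aligned}$$

This proves the claim. Finally,

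$$F(G)=F(s+py)\le F(s)+py\le A,$$

which gives (9).

**Part (ii).** The point $x_{sh}$ is an interior maximizer of $aR'(a)$. Therefore $R'(x_{sh})=W/x_{sh}$ and $R''(x_{sh})=-W/x_{sh}^2$.

For small $\Delta>0$, let $\Pi+qa$ be the chord of $R$ over $[x_{sh}-\Delta,x_{sh}]$. As $\Delta\to0$ we have $\Pi\to\Pi_{sh}>O_1$. Give the customer of rank $a$ the valuation

$$u=\big(P(a)-q-\Pi/a\big)^+,$$

and give $u=0$ to customers with $v<0$. By concavity, $u>0$ only for ranks inside the chord's interval.

At $p=0$, the effective valuation of rank $a$ is $\min\{P(a),q+\Pi/a\}$, which is decreasing in $a$. The manufacturer's gross profit from selling $a$ is therefore $\min\{R(a)-qa,\Pi\}$. This is maximized at $a=x_{sh}$, where $y=0$. So $(0,q,z_{sh})$ is feasible.

Taylor expansion gives

$$G=qx_{sh}=W+\frac{W\Delta}{2x_{sh}}(1+o(1)),$$

$$A=\int_{x_{sh}-\Delta}^{x_{sh}}\frac{R(a)-\Pi-qa}{a}\,da=\frac{W\Delta^3}{12x_{sh}^3}(1+o(1)).$$

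Hence $(G-W)^3=(1+o(1))\,\frac32W^2A$. Since $A$ is continuous in $\Delta$ and tends to zero with it, every small value of $A$ is obtained. $\square$
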